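# THE EQUIVALENCE OF WEIGHTED FINITE-MEMORY MACHINES ON ORDERED AND STRUCTURED DATA VIA FINITE ALPHABETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sakamoto (1998) learned deterministic finite-memory automata by comparing them on finitely many symbols. Once symbols are ordered, no number of symbols depending only on the size of the memory suffices. We show that a finite alphabet still suffices if its letters describe constraints on the input. Our machines have weights in a field, and our data domains are uniformly locally finite, decidable, and admit quantifier elimination.

First, we reduce the equivalence of one-way automata without guessing to a finite alphabet over every *convex* domain. Equivalence is then decidable, for any computable field of weights, over the random poset, the atomless Boolean algebra, and vector spaces over finite fields. Second, we give a storage-preserving reduction for all machines whose runs are trees of bounded width, including multitape and real-time pushdown automata. These machines may test a linear order together with the relations of a *skeletal* domain, such as the random graph, hypergraph or poset. In particular, the equivalence of multitape finite-memory automata with rational weights is decidable on such data. The reductions do not preserve determinism.

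## 1. Introduction

In the learning model of Angluin (1987), a teacher must be able to decide whether a hypothesis is equivalent to the target. Sakamoto (1998) carried this model over to the finite-memory automata of Kaminski and Francez (1994), which keep symbols of an infinite alphabet in a few windows and compare them for equality. His method rests on a principle: two deterministic automata are equivalent if they agree on a finite alphabet whose size depends only on the numbers of windows.

The principle follows from the product construction, but the particular bound in his Theorem 3.13, the larger number of windows, is too small. Consider the nonempty strings whose first and last symbols coincide, and the nonempty strings in which the symbol changes an even number of times. Each language is accepted with two windows. They agree on two symbols and differ on $abc$.

For data with more structure, the principle fails altogether. With a fixed number of windows, an automaton can accept the increasing strings of length greater than $m$. On any $m$ symbols it looks like the empty automaton. The same happens in a partial order or a Boolean algebra.

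Equivalence has therefore been studied by other means. Bojańczyk, Klin and Moerman (2021) introduced weighted register automata, which subsume the deterministic ones and the unambiguous ones without guessing. They decided equivalence for equality and for the order of the rationals by bounding chains of invariant subspaces, and left other data domains open. Bojańczyk, Fijalkow, Klin and Moerman (2024) showed that this bound fails when the data are vectors over $\mathbb F_2$ and the weights lie in $\mathbb F_2$. Ghosh and Lasota (2024) obtained a chain condition under a well-quasi-order hypothesis. Yang, Bojańczyk and Klin (2026) bounded the chains for certain finitely approximated structures in characteristic zero, and for free amalgamation structures with unary and binary relations, possibly ordered. These chain conditions are suited to automata with one tape and no further storage.

We return to finite alphabets, but let a letter stand for a constraint rather than a symbol. We obtain two results.

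The first, Theorem 3.2, concerns one-way automata without guessing over any *convex* domain. Such an automaton is determined by its values on certain generic strings. These strings are named by words over a finite alphabet, and on the names the automaton behaves like an ordinary weighted automaton. No chain condition is needed, and the field is arbitrary. The theorem covers the random poset, the atomless Boolean algebra, and the case of $\mathbb F_2$ just mentioned.

The main result, Theorem 3.9, allows additional storage. It applies to machines whose runs are trees across whose edges only boundedly many input positions are referred to. The data may carry a linear order and the relations of a *skeletal* domain. We compute from each machine a machine over a finite alphabet with the same storage, so that equivalence and inequivalence are both preserved. For these data and machines, the equivalence problem with weights thus reduces to its classical counterpart. In particular, the theorem of Harju and Karhumäki (1991) on multitape automata extends to ordered and structured data.

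Several ingredients are known. Convexity is the notion of Nelson and Oppen (1979), and generic strings play the role of the canonical databases of Chandra and Merlin (1977). Our expansion of order comparisons is an explicit form of the basis of Heaviside functions of Varchenko and Gelfand (1987). What we need to prove about it is that it preserves bounded width. Treating storage through the width of runs follows Madhusudan and Parlato (2011). The last step of the reduction uses the definable tree decompositions of Bojańczyk and Pilipczuk (2016).

Section 2 defines the domains and the machines. Section 3 describes the procedures and proves their correctness. Section 4 states what remains open.

## 2. Preliminaries

Weights lie in a fixed field, which is assumed computable in algorithmic statements. We write $[P]$ for $1$ if $P$ holds and $0$ otherwise.

**DEFINITION 2.1.** A *data domain* is a structure $\mathbb A$ with a finite signature such that:

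(a) for each $n$, there are finitely many terms in $n$ variables up to equivalence;

(b) every first-order formula is equivalent to a quantifier-free one;

(c) the first-order theory is decidable.

It is *convex* if every satisfiable finite set of atomic formulas in $x_1,\dots,x_N$ has a *generic* solution, that is, one satisfying only those atomic formulas which the set implies.

Satisfiability, implication and equivalence of formulas always refer to $\mathbb A$. Equations count as atomic formulas. The *type* of a tuple is the set of atomic formulas it satisfies. By (a) and (c), the types of $n$-tuples are finite in number and can be listed. By (b), tuples of the same type have extensions of the same types. We call this the *extension property*.

A set $\Phi$ of atomic formulas without equations is *saturated* if it contains every such formula that it implies and whose variables all occur in a single member of $\Phi$. Adding all these formulas to a set gives its *saturation*.

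**DEFINITION 2.2.** A convex domain with only relation symbols is *skeletal* if satisfiable finite sets of atomic formulas without equations have the following properties.

(S1) No such set implies an equation between distinct variables.

(S2) If two saturated sets are equivalent, then their intersection is equivalent to them.

The intersection in (S2) is again saturated. Hence each satisfiable $\Phi$ has a least equivalent saturated set, its *skeleton*. The skeleton is contained in the saturation of $\Phi$, and equivalent sets have the same skeleton.

The following standard homogeneous structures are skeletal.

- The infinite set with equality.
- The random graph, the generic $K_r$-free graph and the random $r$-uniform hypergraph. A generic solution has just the required edges, and these form the skeleton.
- The random poset, with its strict order. A generic solution is the transitive closure, and the skeleton is the Hasse diagram.
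- The universal homogeneous metric space with distances $0,1,\dots,h$, with the relations $d(x,y)\le j$ for $1\le j<h$. A generic solution is the shortest-path metric truncated at $h$. The pairs at distance less than $h$ with no third point between them occur in every presentation and imply the rest, which gives (S2).

Further convex domains are an infinite set with finitely many constants, an infinite vector space over a finite field, and the atomless Boolean algebra. In the last two, a generic solution is obtained by embedding the finite algebra that the given equations present.

Let $\Delta$ be a finite set of *tags*. A *data string* is an element of $(\Delta\times\mathbb A)^*$. An *ordered data string* is a data string together with an arbitrary linear order $<$ on the elements of $\mathbb A$ occurring in it. When $\mathbb A$ is the set with equality, this amounts to a string over $(\mathbb Q,<)$.

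**DEFINITION 2.3.** A *weighted finite-memory automaton* with $k$ windows has finitely many states, each using at most $k$ windows and having an initial and a final weight. States of nonzero initial weight use no windows. Each of its finitely many transitions has a source, a target, a tag, a weight, a quantifier-free test $\theta(\bar r,y)$, and a tuple of terms $\bar t(\bar r,y)$.

With window contents $\bar r$, a transition can read a symbol $y$ bearing its tag if $\theta$ holds. The new contents are $\bar t(\bar r,y)$. The value $f_A(w)$ is the sum, over all runs on $w$, of the product of the weights.

Thus the automaton does not guess symbols. If it is unambiguous and its weights are $0$ and $1$, then $f_A$ is the characteristic function of its language.

To describe other kinds of storage we use monadic second-order logic (MSO). We refer to Courcelle and Engelfriet (2012) for three standard facts. MSO on finite trees is effectively equivalent to finite tree automata. MSO properties can be effectively pulled back along MSO transductions. The MSO theory of the graphs of a given treewidth is decidable. On graphs we allow quantification over sets of edges.

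**DEFINITION 2.4.** A *machine* $M$ consists of the following.

(a) A finite set of labels, and an MSO sentence selecting certain finite labeled trees, called *runs*. Each node has at most two children, which are ordered.

(b) A set of *reading* labels, each with a tag, and an MSO formula that linearly orders the reading nodes of each run. We identify these nodes with the *positions* $1,\dots,N$. For each $N$ there must be finitely many runs.

(c) MSO formulas defining partial functions $\pi_1,\dots,\pi_k$ from nodes to positions, called *pointers*.

(d) For each label, a weight and a quantifier-free test $\theta(y_1,\dots,y_k)$ in the relations of $\mathbb A$, $=$ and $<$. The pointer $\pi_j$ is defined wherever the test mentions $y_j$.

A run *accepts* an ordered data string with symbols $w_1,\dots,w_N$ if the tags agree and the test of each node $v$ holds for $y_j=w_{\pi_j(v)}$. The weight of a run is the product of the weights of its nodes. The value $f_M(w)$ is the total weight of the runs accepting $w$. Two machines, or two automata, are *equivalent* if they have the same values.

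An edge of a run divides it into two sides. A position $i$ is *exposed* at the edge if the side not containing $i$ contains $i+1$ or a node pointing to $i$. The machine has *width* $\kappa\ge1$ if at most $\kappa$ positions are exposed at each edge of each run.

Here are two examples.

A *multitape finite-memory automaton* has $t$ one-way tapes and $k$ windows. In each move it reads one symbol from one tape, tests it together with the windows, and copies symbols into windows. Its runs are sequences of moves, and its input is the concatenation of the tapes, with the tape number in the tag. The pointers give the current position and the positions from which the windows were filled. The width is at most $k+2t$.

A *real-time pushdown finite-memory automaton* has $k$ windows and at most $k$ symbols in each stack entry. It reads a symbol in every move and replaces the top entry by at most two entries. Its runs are the usual derivation trees, in which a subtree is a computation removing one stack entry. Pointers across an edge refer to that entry or to the windows at the start or end of the computation. The width is at most $3k+2$.

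A *decoration* of $M$ is a machine whose runs are runs of $M$ with additional finite labels, with the same reading nodes in the same order. Its tags and weights may differ. If all its tests are trivial, it is simply a machine over the finite alphabet of its tags. In the two examples, such a decoration is an ordinary weighted multitape automaton and an ordinary weighted context-free grammar, respectively.

We use three known results.

**PROPOSITION 2.5.** *(Schützenberger (1961)) A nonzero weighted automaton with $n$ states over a finite alphabet is nonzero on some word of length less than $n$. Whether it is zero can be decided, and such a word found, with polynomially many field operations.*

**PROPOSITION 2.6.** *(Harju and Karhumäki (1991); see also Worrell (2013)) It is decidable whether two multitape automata over finite alphabets have the same number of accepting runs on every input.*

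**PROPOSITION 2.7.** *(Bojańczyk and Pilipczuk (2016)) For each $w$ there are a number $m$ and an MSO transduction with the following property. On a graph of treewidth at most $w$ it has an output, and every output is a rooted tree decomposition of that graph with bags of size at most $m$.*

Such a number and transduction can be found from $w$ by search, since the correctness of a candidate is an MSO statement about graphs of treewidth at most $w$.

## 3. Reduction to finite alphabets

The procedure $\mathcal{GEN}$ treats one-way automata. The algorithm $\mathcal{FIN}$ for general machines is independent of it and uses three procedures, $\mathcal{FOREST}$, $\mathcal{NORM}$ and $\mathcal{CODE}$.

### 3.1. The procedure $\mathcal{GEN}$ and its correctness

Let $\mathbb A$ be convex and fix $k$. An *instruction* consists of a tag, a number of old windows, a conjunction of atomic formulas in $(\bar r,y)$, and a tuple of terms giving the new windows. There are at most $k$ old and $k$ new windows. Up to equivalence, the instructions form a finite alphabet $\Gamma_k$.

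A word $z\in\Gamma_k^*$ is a *program* if it starts with no windows and the numbers of windows of consecutive instructions match. Let $U(z)$ be the set of data strings that have the tags of $z$ and pass all its tests. By substituting the terms, we see that $U(z)$ is defined by a conjunction of atomic formulas in the input symbols. If $U(z)\neq\emptyset$, let $g(z)$ be a generic solution. Then, for every program $z'$,

$$g(z)\in U(z')\iff U(z)\subseteq U(z'). \tag{1}$$

**LEMMA 3.1.** *One can construct a DFA that reads pairs $(z,z')$ of equal length and accepts iff they are programs with $\emptyset\ne U(z)\subseteq U(z')$. Its number $D$ of states depends only on $\mathbb A$ and $k$.*

PROOF. The numbers of windows and the agreement of tags are checked letter by letter.

A nondeterministic automaton recognizes $U(z)\not\subseteq U(z')$ as follows. It remembers the type of the combined windows of the two programs. In each step it chooses a type of these windows together with a new symbol, which extends the remembered type and satisfies the test of $z$. This choice determines the next type and the outcome of the test of $z'$. The automaton accepts if some test of $z'$ has failed. By the extension property, every sequence of choices is realized by a data string.

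Ignoring $z'$ gives an automaton for $U(z)\ne\emptyset$. Determinization and Boolean operations finish the construction. □

Given an automaton $A$, the procedure $\mathcal{GEN}$ writes the characteristic function of each test as an integer combination of conjunctions of atomic formulas, using $[\neg P]=1-[P]$. This gives a weighted automaton over $\Gamma_k$ with the same states. Its values $c(z')$ satisfy

$$f_A(w)=\sum_{z'}c(z')\,[w\in U(z')].$$

The procedure then takes the product with the DFA of Lemma 3.1 and sums over the letters of $z'$. Call the result $\widehat A$. By (1), its value on $z$ is $f_A(g(z))$ if $z$ is a program with $U(z)\ne\emptyset$. Otherwise its value is zero.

**THEOREM 3.2.** *Let $A$ and $B$ be weighted finite-memory automata over a convex domain, with $k$ windows and $n$ states altogether. Then $A$ and $B$ are equivalent iff $\widehat A$ and $\widehat B$ are. If they are inequivalent, they differ on a string of length less than $nD$. Equivalence is decidable, with polynomially many field operations when the domain and $k$ are fixed.*

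PROOF. If $f_A=f_B$, then they agree on all generic strings, so $\widehat A$ and $\widehat B$ are equivalent.

Otherwise, fix a sequence of tags on which they differ. Collecting programs that define the same set, we can write $f_A-f_B$ on these strings as a finite sum $\sum_U c_U[w\in U]$ over distinct nonempty sets. Choose $U=U(z)$ maximal under inclusion subject to $c_U\neq0$. By (1),

$$f_A(g(z))-f_B(g(z))=\sum_{U'\supseteq U}c_{U'}=c_U\ne0.$$

The difference of $\widehat A$ and $\widehat B$ has $nD$ states, so Proposition 2.5 gives the remaining assertions. □

For example, $L(A)\subseteq L(B)$ is decidable when $B$ is unambiguous. If we count runs over $\mathbb Q$, the inclusion says that $f_A=f_Af_B$, and the right side is computed by a product automaton.

Lemma 3.1 depends on both programs reading the input in the same order. Two runs of a multitape or pushdown automaton need not have a common decomposition of bounded width. For them we first need a canonical form.

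### 3.2. The procedure $\mathcal{FOREST}$ and its correctness

Order comparisons satisfy many linear identities. This procedure rewrites a product of comparisons so that each position is compared with at most one earlier position.

A *threshold* is a function $[x_a-x_b>c]$ on $\mathbb R^N$, where $a\ne b$. A *forest* on $\{1,\dots,N\}$ is a partial map $p$ with $p(i)<i$. Its *roots* are the points where it is undefined, and $\{i,p(i)\}$ is the *link of $i$*. A *forest product* is a function

$$B=\prod_{i\text{ not a root}}[x_i-x_{p(i)}>c_i].$$

Given signs $s_i=\pm1$ for the non-roots, define a point $x(B,s)$ by

$$x_i=\begin{cases}-iL,&\text{if } i\text{ is a root},\\ x_{p(i)}+c_i+s_i\delta^i,&\text{otherwise},\end{cases}$$

and put

$$\lambda_B(\varphi)=\sum_s\Big(\prod_i s_i\Big)\varphi(x(B,s)).$$

Here $L$ is sufficiently large and $\delta>0$ sufficiently small for the finitely many thresholds under consideration. The points $x(B,s)$ then lie on the boundary of none of them.

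**LEMMA 3.3.** *For forest products $B$ and $B'$, we have $\lambda_B(B')=[B=B']$. Every product $\varphi$ of thresholds is a finite sum $\sum_B\lambda_B(\varphi)B$. This identity holds outside the boundaries of the thresholds occurring in it.*

PROOF. For the first assertion, consider the last coordinate. If $N$ is a root of $B$, then $x_N$ is far below all other coordinates. Hence $B'$ vanishes unless $N$ is also a root of $B'$.

If $N$ is not a root of $B$, sum over $s_N$. The result is zero unless $B'$ has a factor $[x_N-x_q>c']$ that depends on $s_N$. This requires

$$|x_{p(N)}+c_N-x_q-c'|<\delta^N.$$

The difference of two distinct earlier coordinates involves $L$ or a power of $\delta$ with exponent less than $N$. So the inequality holds exactly when $q=p(N)$ and $c'=c_N$, and then the sum over $s_N$ contributes the factor $1$. Induction on $N$ proves the assertion.

For the second assertion, work first outside finitely many hyperplanes. Replace each upper bound on $x_N$ by one minus a lower bound. A product of lower bounds on $x_N$ is the sum, over the choice of the strongest bound, of that bound times the condition that it is strongest. This condition is a product of thresholds in earlier coordinates. By induction, $\varphi$ is a combination of forest products, and applying $\lambda_B$ identifies the coefficients. Both sides are locally constant outside the boundaries of their own thresholds, so the identity extends to all such points. □

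Now let $E=\{1,\dots,m\}$ index comparisons $x_{a_e}>x_{b_e}$ with $a_e\ne b_e$. We regard $E$ as a multigraph on the positions. On integer points, the product of these comparisons equals

$$\varphi=\prod_{e\in E}[x_{a_e}-x_{b_e}>3^{-e}].$$

A nonempty signed sum of distinct numbers $3^{-e}$ has absolute value strictly between $0$ and $1$. Its sign is that of the term with the least $e$.

Let $p$ be a forest. If $a_e$ and $b_e$ lie in one tree of $p$, let $\ell(e)$ be the least $i$ whose link is on the path between them. A *plan* is a pair $(p,F)$, where $F\subseteq E$ and $\ell$ maps $F$ bijectively onto the non-roots. Its *sign* is the product over $e\in F$ of $+1$ if $a_e$ lies in the subtree of $\ell(e)$, and $-1$ otherwise.

For a forest product $B$, let $x^0$ be the point $x(B,s)$ with $\delta=0$. Call $e$ *tight* if $x^0_{a_e}-x^0_{b_e}=3^{-e}$. A tight edge has both ends in one tree. Tight edges contain no cycle, since a cycle would give a vanishing signed sum. So there are at most as many tight edges as non-roots.

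For a plan $(p,F)$, the requirement that $F$ be tight is a triangular system in the constants $c_i$. Indeed, the equation for $e$ involves $\pm c_{\ell(e)}$ and constants of larger index. The system therefore determines a forest product $B(p,F)$. By counting, its tight edges are exactly $F$, and $F$ contains a spanning tree of each tree of $p$. Thus $c_i$ is the signed sum along the path in $F$ from $p(i)$ to $i$, and

$$0<|c_i|<1. \tag{2}$$

The plan is *valid* if $x^0_{a_e}-x^0_{b_e}>3^{-e}$ for all $e\notin F$. The procedure $\mathcal{FOREST}$ returns the valid plans with their signs.

**LEMMA 3.4.** *(a) On integer points, $\varphi=\sum\operatorname{sign}(p,F)\,B(p,F)$, where the sum is over the valid plans.*

*(b) Let $(p,F)$ be a plan, and remove from $p$ the links of all positions $i\le z$. Then each component is connected by edges of $F$ lying inside it.*

PROOF. (a) We compute $\lambda_B(\varphi)$. At $x(B,s)$, the factor of a non-tight edge does not depend on $s$. The factor of a tight edge $e$ is decided by the dominant perturbation, so it prescribes the value of $s_{\ell(e)}$. The prescribed value is $+1$ exactly when $a_e$ lies in the subtree of $\ell(e)$.

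If some non-root has no prescribed sign, the sum cancels. Otherwise $\ell$ maps the tight edges onto the non-roots, and by counting it is a bijection. Then $B=B(p,F)$ for a unique plan. Its coefficient is the sign of the plan if the plan is valid, and zero if not. By (2), no integer point lies on a boundary, so Lemma 3.3 applies.

(b) Let $i>z$ be a non-root, and let $e\in F$ have $\ell(e)=i$. All links on the path between the ends of $e$ remain, so $e$ lies inside the component of $i$. Hence a component with $j$ links contains $j$ edges of $F$. It has $j+1$ vertices and $F$ is acyclic, so these edges connect it. □

### 3.3. The procedure $\mathcal{NORM}$ and its correctness

Let $\mathbb A$ be skeletal, and let $M$ have width $\kappa$. The procedure $\mathcal{NORM}$ extends each run of $M$ by the following choices, made in all possible ways.

**Step 1.** Write each test as an integer combination of products of strict comparisons and atomic formulas without equations. Equations are removed by $[x=y]=1-[x>y]-[y>x]$. Choose one product at each node and multiply the weight by its coefficient. This gives a set $\Phi$ of atomic formulas and a family $E$ of comparisons on positions. Discard the choice if a position is compared with itself.

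**Step 2.** Number $E$ according to the preorder of the run, with a fixed order within each node. Choose a valid plan $(p,F)$ and multiply the weight by its sign.

**Step 3.** Mark the link of each non-root $i$ with $>$ if $c_i>0$. If $c_i<0$, mark it with either $>$ or $=$.

**Step 4.** Call the components formed by the links marked $=$ *blocks*, and let $\mu(i)$ be the least position in the block of $i$. Replace each $x_i$ in $\Phi$ by $x_{\mu(i)}$, obtaining $\Phi^\mu$. Discard the choice if $\Phi^\mu$ is unsatisfiable.

The *diagram* of such an extended run is the structure $G$ on $\{1,\dots,N\}$ consisting of:

- the successor relation and the tags;
- the graph of $\mu$;
- the skeleton of $\Phi^\mu$;
- an arrow from $i$ to $\mu(p(i))$ for every $i$ whose link is marked $>$.

A position whose link is marked $>$ is the least of its block. So the arrows form a forest on the least positions of the blocks.

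Let $b_G(w)$ be $1$ if $w$ has the tags of $G$, is constant on blocks, satisfies the skeleton, and has $w_i>w_j$ for each arrow from $i$ to $j$. Let it be $0$ otherwise. Let $c_M(G)$ be the total weight of the extended runs with diagram $G$.

**LEMMA 3.5.** *We have $f_M=\sum_G c_M(G)\,b_G$, and the functions $b_G$ are linearly independent.*

PROOF. Apply Lemma 3.4(a) to the ranks of the input symbols. By (2), the factor $[x_i-x_{p(i)}>c_i]$ equals $[x_i>x_{p(i)}]$ on integers if $c_i>0$. If $c_i<0$, it equals $[x_i>x_{p(i)}]+[x_i=x_{p(i)}]$. This proves the formula.

Consider a nontrivial combination of functions $b_G$ with the same tags. For each $G$, let $U_G$ be the set of unordered data strings that are constant on its blocks and satisfy its skeleton. Among the diagrams with nonzero coefficient, choose $G$ with $U_G$ maximal, and let $w$ be a generic element of $U_G$. By (S1), different blocks have different symbols in $w$.

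Suppose that $G'$ has nonzero coefficient and $w\in U_{G'}$. Genericity gives $U_G\subseteq U_{G'}$, so the two sets are equal. By (S1) the diagrams have the same blocks, and then they have the same skeleton. They can differ only in their arrows.

Now let the order on the symbols of $w$ vary. The combination becomes a nontrivial combination of distinct forest products with all constants zero. By Lemma 3.3 it is nonzero at a point with distinct coordinates, and hence for some order. □

To carry out $\mathcal{NORM}$ with finite labels, we use the following standard device.

**LEMMA 3.6.** *Let $T$ be a tree of maximum degree three in which each node has at most $m$ numbered pointers to other nodes. Suppose that for each edge, at most $m$ nodes are targets of pointers across it. Then the pointers can be recorded by labels from a finite set depending only on $m$, and they are MSO-definable from the labels.*

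PROOF. For each target, take the least subtree containing it and all nodes pointing to it. A node lies in at most $3m$ of these subtrees. Root $T$, and color the subtrees greedily in order of the depth of their highest nodes. With $3m$ colors, intersecting subtrees receive different colors.

Let each node record the colors on its incident edges, its own color if it is a target, and the color of the target of each of its pointers. A pointer is recovered by following edges of its color. □

**LEMMA 3.7.** *The extended runs correspond bijectively, with their weights, to the runs of a computable decoration of $M$. The diagram is obtained from the decorated run by an MSO transduction. Its treewidth is at most $w(\kappa)=6(\kappa^2+\kappa)+2$.*

PROOF. *The forest has bounded width.* Fix an edge of the run. We claim that at most $\kappa^2$ positions have a child under $p$ on the other side of it.

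There are at most $\kappa$ numbers $z$ such that $z$ and $z+1$ lie on different sides. If $p(i)$ and $i$ lie on different sides, then $p(i)\le z<i$ for one of them. Fix this $z$, and consider the components of Lemma 3.4(b). Each contains at most one position not exceeding $z$, so distinct parents $p(i)$ lie in distinct components.

The component of $p(i)$ contains $i$, and hence it contains a comparison whose ends lie on different sides. The node making this comparison points to both ends, so one of them is exposed. There are therefore at most $\kappa$ such components, which proves the claim.

By Lemma 3.6, the forest $p$ can be recorded by finite labels. Of all labelings recording the same $p$, we admit only the lexicographically first, which is an MSO condition. The chosen products, the set $F$, the signs of its edges and the marks are recorded directly.

*Validity is definable.* Paths in $p$ and in $F$ are MSO-definable, and therefore so are $\ell$ and the property of being a plan. If $e\notin F$ joins different trees, its inequality holds iff the root of $a_e$ precedes the root of $b_e$. If it lies in one tree, the inequality is decided by the direction of the first edge of $E$ on the cycle that $e$ closes with $F$. Likewise, the sign of $c_i$ is decided by the direction of the first edge of $E$ on its path in $F$. All these conditions are MSO-definable.

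*The treewidth is bounded.* For a position $j$, let $T_j$ be the least subtree of the run containing $j$, the position $j+1$ if it exists, the nodes pointing to $j$, and the children of $j$ under $p$. An edge lies in at most $\kappa+\kappa^2$ of these subtrees.

Give a node $v$ the bag consisting of $j$ and $\mu(j)$ for all $j$ with $v\in T_j$. The union of the $T_j$ over a block is connected, because $T_i$ meets $T_{p(i)}$. So these bags form an MSO-definable tree decomposition, and each has at most $w(\kappa)$ elements. Every tuple of $G$, and every formula in the saturation of $\Phi^\mu$, lies in a bag.

*The skeleton is definable.* Consider a set of atomic and negated atomic formulas, each lying in a bag. It is satisfiable iff the bags can be assigned types that satisfy their formulas and agree on the intersections of adjacent bags. Sufficiency follows from the extension property, by descending from the root.

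Hence satisfiability is MSO-definable, and so is the implication of an atomic formula lying in a bag. We can therefore define the saturation of $\Phi^\mu$ and its least equivalent saturated subset. Each tuple of $G$ can be represented at the highest bag containing it, so $G$ and its edges are given by an MSO transduction. □

### 3.4. The procedure $\mathcal{CODE}$ and its correctness

It remains to name diagrams by words. The names must depend only on the diagram, since one diagram may arise from runs of very different shapes. They must also have one letter for each position, so that the storage is unchanged.

**LEMMA 3.8.** *Fix $w$ and a finite relational signature containing the successor relation. Consider the structures on $\{1,\dots,N\}$ of treewidth at most $w$. One can compute a finite alphabet $\Sigma$ and an MSO property "$z\in\Sigma^N$ is a code of $G$" such that every such structure has a code, and no word is a code of two of them.*

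PROOF. The procedure $\mathcal{CODE}$ takes any output of the transduction of Proposition 2.7, with bags of size at most $m$, and proceeds in two stages.

*From the structure to a labeled tree.* Let $\operatorname{top}(i)$ be the highest node whose bag contains $i$. Let $i$ point to the other members of this bag, in increasing order, and label $i$ with the relations holding on the bag. Every tuple of $G$ lies in the bag of $\operatorname{top}(i)$ for one of its members $i$. Hence these labels and pointers determine $G$.

Attach a leaf $i$ below $\operatorname{top}(i)$, and delete the subtrees containing no such leaf. Replace each node by a binary comb, ordering its children by their least leaves. Take the least subtree containing all the leaves $1,\dots,N$, and suppress the nodes of degree two. We obtain a tree $T$ whose internal nodes have degree three.

For each edge of $T$ there is a node $u$ of the decomposition such that the edge separates the leaves below some children of $u$ from all other leaves. The target of any pointer across this edge lies in the bag of $u$. So Lemma 3.6 records the pointers by finite labels on $T$. Moreover, one of $i$ and $i+1$ points to the other. Hence each edge of $T$ lies on at most $2m$ paths between consecutive leaves.

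*From the labeled tree to a word.* For $i\ge3$, let $v_i$ be the node where the path from leaf $i$ joins the subtree spanned by $1,\dots,i-1$. Then $v_3,\dots,v_N$ are exactly the internal nodes. Name the three directions at each of them by the order of the least leaves in those directions.

Let $R_i$ be the subtree spanned by $1,\dots,i$, with nodes of degree two suppressed. It arises from $R_{i-1}$ by subdividing an edge with $v_i$ and attaching the leaf $i$.

For each $i\ge3$, follow the path in $T$ from leaf $i-1$ to leaf $i$. At every node of $R_{i-1}$ on this path, leave a record. It gives the direction of departure and says whether this node is the last node of $R_{i-1}$ on the path. Each node lists its records in increasing order of $i$, without storing $i$. It has at most $6m$ records.

Let $z_i$ consist of the labels and records of the leaf $i$ and, if $i\ge3$, of $v_i$. These letters come from a finite alphabet.

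The word $z$ determines $T$ by induction. Given $R_{i-1}$, start at the leaf $i-1$ and follow the next unread record at each node. The names of the directions can be read off from $R_{i-1}$. The record marked as last identifies the edge to subdivide, which gives $R_i$. Once $T$ is known, its labels give the pointers and hence $G$.

Call $z$ a code of $G$ if it arises from some output of the transduction and some admissible coloring in Lemma 3.6. All operations above are MSO transductions, so this is an MSO property of $G$ and $z$. □

### 3.5. The algorithm $\mathcal{FIN}$ and its correctness

Given $M$ of width $\kappa$, the algorithm $\mathcal{FIN}$ first constructs the decoration of Lemma 3.7. It then applies Lemma 3.8 with $w=w(\kappa)$ and adds a letter $z_i\in\Sigma$ to each position. It admits only those runs in which $z$ is a code of the diagram. Finally, it makes $z_i$ the tag of position $i$ and removes all tests. Call the result $\widehat M$.

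**THEOREM 3.9.** *Let $\mathbb A$ be a skeletal domain, and fix the tags and a width $\kappa$. There is a computable finite alphabet $\Sigma$ with the following property. From each machine $M$ of width $\kappa$ on ordered data strings over $\mathbb A$, the algorithm $\mathcal{FIN}$ computes a decoration $\widehat M$ over $\Sigma$ without tests. Two such machines $M_1$ and $M_2$ are equivalent iff $\widehat M_1$ and $\widehat M_2$ are equivalent.*

PROOF. The alphabet and the notion of code depend only on the signature, the tags and $\kappa$, so they are the same for both machines.

By Lemma 3.8, a word $z$ is a code of at most one diagram. By Lemma 3.7, $f_{\widehat M}(z)=c_M(G)$ if $z$ is a code of $G$, and $f_{\widehat M}(z)=0$ if it is a code of no diagram. Every diagram has a code. Hence $\widehat M_1$ and $\widehat M_2$ are equivalent iff $c_{M_1}=c_{M_2}$. By Lemma 3.5, this holds iff $f_{M_1}=f_{M_2}$. □

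The two machines may have different kinds of storage. Machines that never use the order are included as a special case.

**THEOREM 3.10.** *On ordered data strings over a skeletal domain, and in particular over $(\mathbb Q,<)$, the following hold.*

*(a) The equivalence of multitape finite-memory automata with rational weights is decidable. So is the language equivalence of deterministic or unambiguous ones.*

*(b) For one tape, equivalence is decidable for every computable field of weights.*

*(c) The equivalence of weighted real-time pushdown finite-memory automata reduces to that of weighted context-free grammars over a finite alphabet, with weights in the same field.*

PROOF. Apply Theorem 3.9. In (a) and (b), the runs of $\widehat M$ form a regular set of words, each letter of which reads from a specified tape. Thus $\widehat M$ is a weighted multitape automaton over a finite alphabet. Proposition 2.5 gives (b).

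For (a), multiply the weights of both automata by a common denominator. This scales their values on each input by the same nonzero factor. By keeping the sign in the state and replacing integer weights by multiple transitions, write their values as $P_1-N_1$ and $P_2-N_2$, where each term counts accepting runs. Proposition 2.6 decides whether $P_1+N_2=P_2+N_1$.

In (c), the runs of $\widehat M$ form a regular set of derivation trees. The states of a deterministic bottom-up automaton for this set serve as the nonterminals of the required grammar. □

## 4. Concluding remarks

We have reduced equivalence to a finite alphabet in settings where no bounded set of actual symbols suffices. Consequently, a teacher can answer equivalence queries for the automata of Theorem 3.2 and of Theorem 3.10(a) and (b).

Theorem 3.2 also gives a restricted form of efficient learning. The automaton $\widehat A$ determines $f_A$ among the automata with $k$ windows, and each of its values costs at most one membership query to $A$. For a fixed domain and fixed $k$, the algorithm of Beimel et al. (2000) learns $\widehat A$ with polynomially many queries, provided that the teacher accepts hypotheses over $\Gamma_k$ and returns counterexamples over $\Gamma_k$. We have not shown how to convert arbitrary counterexamples efficiently.

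Three further questions remain. First, our reductions introduce signed weights even for deterministic machines. Theorem 3.10(c) is therefore a reduction only, and it does not decide the equivalence of deterministic pushdown automata on ordered data. Second, we have not estimated the complexity of $\mathcal{FIN}$, which passes through MSO formulas. Third, we do not know whether Theorem 3.9 extends to all convex domains, or whether equivalence of the automata of Definition 2.3 is decidable over every data domain.
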